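# Near-Optimal Link Insertion for Uncertain Seeds with a Budget Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Link recommendation can raise the influence of seed users who may fail to start a campaign. Under the independent cascade model, choosing the best $k$ links for such seeds is a non-submodular problem, and the approximation ratio known for it depends on the instance. We show that the optimum can nearly be matched with a number of links that depends only on $k$ and the accuracy $\varepsilon$. For every network, candidate set and vector of independent seed probabilities, a randomized polynomial-time algorithm inserts $k^{O(\log^2k)}\varepsilon^{-O(\log k)}$ links and obtains a $1-\varepsilon$ fraction of the total influence of the best $k\ge2$ links. The result also covers candidate links that start at arbitrary users. Under the Strongish Planted Clique Hypothesis, no polynomial-time algorithm obtains even a constant fraction with $O(k^{2-\gamma})$ links, for any constant $\gamma>0$. When every seed participates with probability at least a constant $p>0$, we determine the trade-off exactly. For constant $\beta\ge1$, greedy insertion of $\beta k$ links has ratio $1-e^{-\beta p}-\varepsilon$, and ratio $1-e^{-\beta p}+\varepsilon$ is NP-hard to achieve.

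## 1 INTRODUCTION

The reach of a campaign in a social network depends on who starts it and on the connections through which it travels. Influence maximization (IM) [16] optimizes the first choice. Its objective is submodular, which leads to efficient $(1-1/e-\varepsilon)$-approximations [3, 16].

Link recommendation optimizes the second choice. If every inserted link starts at a seed that is certain to participate, the objective is again submodular and the same ratio holds [8, 10]. Chen and Tang [9] drop this certainty in the problem of *influence maximization with augmentation for uncertain seeds* (IMAUS). One inserted link can now activate the tail of another. They show that the objective is not even weakly submodular in general, and they obtain a data-dependent ratio from the sandwich method [18]. This leaves open what an efficient algorithm can guarantee on every instance.

**Applications.** Uncertain seeds model sponsored users who default and customers who may decline a discount [9]. If a seed may have probability zero, the same formulation contains general link recommendation, in which a candidate link may start at any user. A guarantee that does not depend on the seed probabilities therefore applies to both problems.

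**Challenges.** A set of $k$ links can carry exponentially many routes, each contributing a negligible share of the influence. A single route may use all $k$ links, so a constant loss per link compounds into an exponential loss. Routes also share random edges of the existing network. Replacing part of a solution by a more reliable part can therefore make the whole solution worse.

**Contributions.** We ask how many links an efficient algorithm needs in order to compete with $\mathrm{OPT}_k$, the largest total influence achievable with $k$ links. For each pair of seeds, our main algorithm stores a small link set that connects the pair in almost all realizations in which a competing solution does. Correlation inequalities allow two such sets to be composed, and $\lceil\log_2k\rceil$ rounds of composition account for all routes. Our results are as follows.

1. For every instance, we obtain influence $(1-\varepsilon)\mathrm{OPT}_k$ in randomized polynomial time with $k^{O(\log^2k)}\varepsilon^{-O(\log k)}$ links. The exponent of the running time is an absolute constant. To our knowledge, no budget depending only on $k$ was previously known to give any constant fraction of $\mathrm{OPT}_k$ in polynomial time. (§4, §5)
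2. For arbitrarily correlated seeds and edges that can be sampled efficiently, $(k/\varepsilon)^{O(\log k)}$ links give influence $\mathrm{OPT}_k-\varepsilon n$ on $n$ nodes. (§5)
3. Under the Strongish Planted Clique Hypothesis, a budget of $O(k^{2-\gamma})$ does not suffice for a constant fraction of $\mathrm{OPT}_k$. (§3)
4. If all seed probabilities are at least a constant $p>0$, the best polynomial-time ratio with $\beta k$ links is $1-e^{-\beta p}$, up to an arbitrarily small error, for every constant $\beta\ge1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The case $\beta=1$ settles the approximability of IMAUS in terms of $p$. (§3, §6)

The two hardness proofs appear in Appendix A.

## 2 PRELIMINARIES

This section fixes the diffusion model and states the two correlation inequalities used later.

### 2.1 Influence Propagation

Let $G=(V,E)$ be a directed graph on $n$ nodes with seed set $S\subseteq V$. Let $E_C\subseteq(S\times V)\setminus E$ be a nonempty set of candidate *links*. Each edge or link $\langle u,v\rangle$ has tail $u$ and a probability $p_{u,v}$. We call it *sure* if $p_{u,v}=1$. Each seed $u$ participates with probability $\mathbf p_u\in[0,1]$, and $\mathbf p_u=0$ outside $S$. We assume $\mathbf p\ne0$.

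**Cascade model.** We use the live-edge form of the independent cascade (IC) model [16]. Add a root $s_0\notin V$ and, for each seed $u$, a *root edge* $\langle s_0,u\rangle$ of probability $\mathbf p_u$. A *realization* declares every edge, candidate link and root edge live, independently and with its own probability. The rest are dead.

For $A\subseteq E_C$, write $a\to_Ab$ if some live path from $a$ to $b$ uses no candidate link outside $A$. Paths of length zero are allowed. The influence after inserting $A$, denoted $\sigma(A,\mathbf p)$ in [9], is

$$\sigma(A)=\sum_{t\in V}\Pr[s_0\to_At].$$

**Normalization.** Let $\star$ be a uniformly random node of $V$, independent of the realization. Let $\mu$ be the probability that some root edge is live. We write $\Pr_{s_0}$ for probability conditioned on this event, and put $\Pr_a=\Pr$ for $a\in S$. For any event that requires a live path from $s_0$ into $V$, we have $\Pr_{s_0}=\Pr/\mu$. In particular,

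$$\sigma(A)=n\mu\,\Pr\nolimits_{s_0}[s_0\to_A\star],\qquad\sigma(A)\ge\mu.\tag{1}$$

### 2.2 Correlation Inequalities

An event is *increasing* if it is preserved when dead edges are made live.

**Lemma 2.1 (Harris [13]).** *Increasing events $\mathcal E_1,\mathcal E_2$ satisfy $\Pr[\mathcal E_1\cap\mathcal E_2]\ge\Pr[\mathcal E_1]\Pr[\mathcal E_2]$.*

A set $I$ of edges *certifies* an event in a realization $\phi$ if the event holds in every realization that agrees with $\phi$ on $I$. Let $\mathcal E_1\square\mathcal E_2$ be the set of realizations in which the two events have disjoint certificates.

**Lemma 2.2 (van den Berg–Kesten–Reimer [22, 25]).** *Any two events satisfy $\Pr[\mathcal E_1\square\mathcal E_2]\le\Pr[\mathcal E_1]\Pr[\mathcal E_2]$.*

Table 1 collects the main symbols.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $A$, $B$ | A competing link set, and the returned link set |
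| $s_0$, $\star$ | The root, and a uniformly random target |
| $\mu$ | The probability that some seed participates |
| $F_i(a,b)$ | The link set stored for the pair $(a,b)$ at level $i$ |
| $L$, $N$, $\eta$ | The last level, the greedy rounds per pair, and the estimation error |

## 3 PROBLEM FORMULATION

We keep the benchmark of IMAUS and let the budget of the algorithm vary.

**Definition 3.1 (IMAUS with an augmented budget).** Given $G$, $S$, $\mathbf p$, $E_C$ and an integer $1\le k\le|E_C|$, let

$$\mathrm{OPT}_k=\max\{\sigma(A):A\subseteq E_C,\ |A|\le k\}.$$

A set $B\subseteq E_C$ is an *$\alpha$-approximation with $b$ links* if $|B|\le b$ and $\sigma(B)\ge\alpha\,\mathrm{OPT}_k$.

The problem in [9] is the case $b=k$. Taking $S=V$ and $\mathbf p\in\{0,1\}^V$ gives general link insertion for deterministic seeds. Asymptotic bounds involving $\log k$ assume $k\ge2$.

**Computation hardness.** A constant multiple of the budget cannot give a constant ratio for all seed probabilities.

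**Theorem 3.2.** *Fix a rational $p\in(0,1]$ and constants $\beta\ge1$ and $\varepsilon\in(0,1)$. Given an instance and an integer $Z$, it is NP-hard to distinguish between the following cases:*

- *$\mathrm{OPT}_k\ge(1-\varepsilon)Z$;*
- *every set of at most $\beta k$ links has influence at most $(1-e^{-\beta p}+\varepsilon)Z$.*

*This holds even if all seeds have probability exactly $p$ and all candidate links are sure.*

A stronger assumption forces an almost quadratic budget. The *Strongish Planted Clique Hypothesis* (SPCH) [19] states that, for some constant $\zeta\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm distinguishes $\mathcal G(n,1/2)$ from the same random graph with a planted clique of size $\lceil n^\zeta\rceil$, with error at most $1/3$ in each case.

**Theorem 3.3.** *Assume SPCH, and fix $c,\gamma\in(0,1)$. For no function $g$ does an algorithm with running time $g(k)\,\mathrm{poly}(n)$ find a $c$-approximation with $O(k^{2-\gamma})$ links on all instances.*

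## 4 DOUBLING STRATEGY

### 4.1 Overview

A path with at most $2^i$ inserted links splits at a seed into two paths with at most $2^{i-1}$ inserted links each. This suggests a table indexed by pairs of endpoints, in the manner of Savitch's midpoint recursion [23]. However, storing the most reliable solution for each pair is not enough.

**Example 4.1.** Let $a$ participate surely, and let no other node participate. The network has an edge $\langle a,g\rangle$ of probability $0.5$ and sure edges $\langle g,t\rangle$ and $\langle m,t\rangle$. The candidates are a sure link $e_1=\langle g,m\rangle$ and a link $e_2=\langle a,m\rangle$ of probability $0.4$. Link $e_1$ is the better way to reach $m$. Yet it leaves the activation probability of $t$ at $0.5$, whereas $e_2$ raises it to $0.7$.

We therefore require a stored set to succeed in nearly all the *realizations* in which a competitor succeeds. Algorithm 1 builds the table level by level. Each entry is selected from a *menu* of link sets by the routine Cover of §4.2.

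**Algorithm 1: Doubling.** *Input:* an instance and an integer $N\ge1$. *Output:* a link set $B$.

1. Set $L\leftarrow\lceil\log_2k\rceil$ and $\eta\leftarrow1/(nN)$.
2. For $i=0,\dots,L$, and for all $a\in S\cup\{s_0\}$ and $b\in S\cup\{\star\}$:
   - if $i=0$, set $\mathcal M\leftarrow\{\{e\}:e\in E_C\}$;
   - if $i>0$, set $\mathcal M\leftarrow\{F_{i-1}(a,m)\cup F_{i-1}(m,b):m\in S\}$;
   - set $F_i(a,b)\leftarrow\mathrm{Cover}(a,b,\mathcal M)$.
3. Return $B=F_L(s_0,\star)$.

The symbol $\star$ is a single table index, so $F_i(a,\star)$ does not depend on the value of the random target. Throughout this section we fix a run in which all estimates have the required accuracy. Probabilities refer to a fresh realization and target.

### 4.2 Covering a Menu

**Algorithm 2: Cover.** *Input:* endpoints $a,b$ and a menu $\mathcal M$. *Output:* a link set $F$.

1. Set $F\leftarrow\emptyset$.
2. Repeat $N$ times:
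   - for each $M\in\mathcal M$, estimate $\Pr_a[a\to_Mb,\ a\not\to_Fb]$ within $\pm\eta/2$;
   - set $F\leftarrow F\cup M$ for a member $M$ with the largest estimate.
3. Return $F$.

The output need not approximate the union of the whole menu. It only has to leave little to any single member.

**Lemma 4.2.** *Let $F$ be the output of Algorithm 2, and let $f=\Pr_a[a\to_Fb]$. Every $M\in\mathcal M$ satisfies*

$$\Pr\nolimits_a[a\to_Mb,\ a\not\to_Fb]\le\frac fN+\eta.\tag{2}$$

*Consequently, $\Pr_a[a\to_Mb]\le2f+\eta$.*

*Proof.* Let $g$ be the left side of (2). The current set in every round is contained in the final set, so the quantity estimated for $M$ is always at least $g$. The chosen member thus has true value at least $g-\eta$, and adding it raises the connection probability by at least that amount. Summing over the rounds gives $f\ge N(g-\eta)$. Finally, $\Pr_a[a\to_Mb]\le f+g$. ∎

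### 4.3 Composing Covers

Fix any $A\subseteq E_C$ with $|A|\le k$. Let $\mathcal C_i(a,b)$ be the event that some live simple path from $a$ to $b$ uses at most $2^i$ candidate links, all from $A$. Let

$$\mathcal D_i(a,b)=\mathcal C_i(a,b)\cap\{a\not\to_{F_i(a,b)}b\}$$

be the event that the table misses such a connection. Define

$$c_i(a,b)=\Pr\nolimits_a[\mathcal C_i(a,b)],\qquad d_i(a,b)=\Pr\nolimits_a[\mathcal D_i(a,b)],\qquad f_i(a,b)=\Pr\nolimits_a[a\to_{F_i(a,b)}b].$$

These numbers lie in $[0,1]$ and satisfy $c_i\le f_i+d_i$. Let $T\subseteq S$ be the set of tails of the links in $A$, so $|T|\le k$. The next bound sums over $T$ only, although the algorithm does not know $T$. This is why the network size does not enter the budget.

**Lemma 4.3.** *For $1\le i\le L$ and every pair $(a,b)$ in the table,*

$$d_i(a,b)\le\sum_{m\in T}\Big(d_{i-1}(a,m)\,c_{i-1}(m,b)+c_{i-1}(a,m)\,d_{i-1}(m,b)+\frac{f_i(a,b)}N+\eta\Big).$$

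*Proof.* Consider an outcome in $\mathcal D_i(a,b)$, and let $P$ be a path witnessing $\mathcal C_i(a,b)$. It contains $j\ge1$ links of $A$, since otherwise $a\to_{F_i(a,b)}b$. Cut $P$ at the tail $m\in T$ of its $(\lfloor j/2\rfloor+1)$-th link. The resulting paths $P_1$ and $P_2$ are edge-disjoint, and each has at most $2^{i-1}$ links. At least one of the following cases holds.

*Case 1: $a\not\to_{F_{i-1}(a,m)}m$.* The edges of $P_1$, together with all dead edges, certify $\mathcal D_{i-1}(a,m)$. Indeed, a realization that agrees on these edges keeps $P_1$ live and has no new live edge. The edges of $P_2$ certify $\mathcal C_{i-1}(m,b)$. They are live and lie outside $P_1$, so the two certificates are disjoint. By Lemma 2.2, this case has probability at most $d_{i-1}(a,m)\,c_{i-1}(m,b)$.

When $b=\star$, we apply that lemma for each value of the target and average. This is valid because the first factor does not depend on the target. When $a=s_0$, we divide both sides by $\mu$.

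*Case 2: $m\not\to_{F_{i-1}(m,b)}b$.* Attach the dead edges to $P_2$ instead. The same argument gives the bound $c_{i-1}(a,m)\,d_{i-1}(m,b)$.

*Case 3: both connections exist.* Then the menu member $F_{i-1}(a,m)\cup F_{i-1}(m,b)$ connects $a$ to $b$, while $F_i(a,b)$ does not. Lemma 4.2 bounds the probability by $f_i(a,b)/N+\eta$.

A union bound over $m\in T$ and the three cases proves the claim. ∎

The products in Lemma 4.3 involve the unknown set $A$. Harris' inequality lets us compare them with a solution on the menu.

**Lemma 4.4.** *Put $\lambda_i=k(9k)^i$, and suppose that $N\ge\lambda_L$. For $0\le i\le L$ and every pair $(a,b)$ in the table,*

$$d_i(a,b)\le\lambda_i\Big(\frac{f_i(a,b)}N+\eta\Big).$$

*Proof.* If $\mathcal D_0(a,b)$ occurs, some single link $e\in A$ connects $a$ to $b$ while $F_0(a,b)$ does not. Summing (2) over these at most $k$ links proves the case $i=0$.

Let $i\ge1$ and fix $m\in T$. Write $\lambda=\lambda_{i-1}\le N$ and $f=f_i(a,b)$. Denote the level-$(i-1)$ quantities of $(a,m)$ by $c',d',f'$, and those of $(m,b)$ by $c'',d'',f''$. Let $M=F_{i-1}(a,m)\cup F_{i-1}(m,b)$.

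Apply Lemma 2.1, with the averaging and normalization described in the previous proof, and then Lemma 4.2. This gives

$$f'f''\le\Pr\nolimits_a[a\to_Mb]\le2f+\eta.\tag{3}$$

By induction, $d'\le\lambda f'/N+\lambda\eta$ and $c''\le f''+d''\le2f''+\lambda\eta$. Using $c'',f'\le1$, then $\lambda\le N$, and finally (3), we obtain

$$d'c''\le\frac\lambda Nf'c''+\lambda\eta\le\frac{2\lambda}Nf'f''+2\lambda\eta\le4\lambda\Big(\frac fN+\eta\Big).$$

Exchanging the two halves gives the same bound for $c'd''$. Lemma 4.3 now yields

$$d_i(a,b)\le k(8\lambda+1)\Big(\frac fN+\eta\Big)\le9k\lambda\Big(\frac fN+\eta\Big).\qquad∎$$

## 5 POLYNOMIAL-TIME IMPLEMENTATION

We first bound the resources used by Algorithm 1 (§5.1) and derive the main theorem (§5.2). We then consider correlated realizations (§5.3).

### 5.1 Sampling and Solution Size

If $N\ge|E_C|$, we return $E_C$ at once. This set contains every competitor, so it satisfies all the influence guarantees below. Otherwise we run Algorithm 1, and $N<n^2$.

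**Lemma 5.1.** *The returned set has at most $(2N)^{L+1}$ links. In time polynomial in the input size and $\log(1/\delta)$, all estimates can be made accurate with probability at least $1-\delta$.*

*Proof.* A level-$0$ entry has at most $N$ links. Every later entry is a union of at most $2N$ entries from the previous level. This proves the size bound.

The algorithm requests at most $Q=(L+1)(n+1)^2Nn^2$ estimates. For each, draw $O(\eta^{-2}\log(2Q/\delta))$ fresh realizations and targets, and test the event by two graph searches. By Hoeffding's inequality, an estimate fails with probability at most $\delta/Q$, conditionally on the earlier ones. Both $Q$ and $1/\eta=nN$ are polynomial in $n$.

To sample from $\Pr_{s_0}$, order the seeds and choose the first participant $u$ with probability $\mathbf p_u\prod_{v<u}(1-\mathbf p_v)/\mu$. Then sample the later seeds and all other edges independently. A small value of $\mu$ therefore does not increase the number of samples. ∎

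### 5.2 Putting It Together

**Theorem 5.2.** *Let $\varepsilon,\delta\in(0,1)$ and $L=\lceil\log_2k\rceil$. For every IC instance, a randomized algorithm running in time polynomial in the input size and $\log(1/\delta)$ returns a set $B\subseteq E_C$ with*

$$|B|\le(9k)^{(L+1)^2}\varepsilon^{-(L+1)}.$$

*With probability at least $1-\delta$, every $A\subseteq E_C$ with $|A|\le k$ satisfies*

$$\sum_{t\in V}\Pr[s_0\to_At,\ s_0\not\to_Bt]\le\varepsilon\,\sigma(B).\tag{4}$$

*In particular, $\sigma(B)\ge\mathrm{OPT}_k/(1+\varepsilon)\ge(1-\varepsilon)\mathrm{OPT}_k$.*

*Proof.* Take $N=\lceil2\lambda_L/\varepsilon\rceil$. Then $2N\le(9k)^{L+1}/\varepsilon$, and Lemma 5.1 gives the size and time bounds.

Suppose that all estimates are accurate. This event does not depend on $A$. A simple path uses at most $k\le2^L$ links of $A$, so the left side of (4) equals $n\mu\,d_L(s_0,\star)$. By Lemma 4.4 and (1),

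$$n\mu\,d_L(s_0,\star)\le\frac{\lambda_L}N\big(\sigma(B)+\mu\big)\le\frac{2\lambda_L}N\,\sigma(B)\le\varepsilon\,\sigma(B).$$

Finally, (4) implies $\sigma(A)\le(1+\varepsilon)\sigma(B)$. ∎

**Discussion.** Inequality (4) is stronger than a comparison of values. It bounds the expected number of users that a competitor reaches and $B$ misses *in the same realization*. The error is relative to the total influence, and we claim no multiplicative guarantee here for the increment $\sigma(B)-\sigma(\emptyset)$. The budget bound is of theoretical interest, since at practical sizes it exceeds the number of candidates.

### 5.3 Correlated Realizations

The analysis used independence only through Lemmas 2.1 and 2.2. An additive guarantee needs neither.

**Theorem 5.3.** *Suppose that the realization has an arbitrary joint distribution that can be sampled in polynomial time. For $k\ge2$ and $\varepsilon,\delta\in(0,1)$, a set $B$ of $(k/\varepsilon)^{O(\log k)}$ links with $\sigma(B)\ge\mathrm{OPT}_k-\varepsilon n$ can be found with probability at least $1-\delta$, in time polynomial in the input size and $\log(1/\delta)$.*

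*Proof.* Run the same algorithm with $\Pr_{s_0}$ replaced by $\Pr$ and with $N=\lceil2(L+1)k(k+1)^2/\varepsilon\rceil$. Lemmas 4.2 and 5.1 still hold.

Let $A$ be optimal, with tail set $T$. Consider the entries with $a\in T\cup\{s_0\}$ and $b\in T\cup\{\star\}$. For each, consider the menu members indexed by $e\in A$ at level $0$, or by $m\in T$ at later levels. This gives at most $(L+1)k(k+1)^2$ events of the form (2), each of probability at most $2/N$.

With probability at least $1-\varepsilon$, none of these events occurs. In that case, induction on $i$ with the path splitting of Lemma 4.3 shows that no $\mathcal D_i(a,b)$ occurs for these entries. Hence $\Pr[s_0\to_A\star,\ s_0\not\to_B\star]\le\varepsilon$. Multiplying by $n$ proves the claim. ∎

## 6 SEED PROBABILITIES BOUNDED AWAY FROM ZERO

We return to the IC model. The counterexample to weak submodularity in [9] lets a seed probability tend to zero. The next lemma shows that every such family of counterexamples must do so. Its proof uses the weighted reverse reachable sets of [9], taken in the augmented graph.

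**Lemma 6.1.** *If $\mathbf p_u\ge p>0$ for all $u\in S$, then all $A,B\subseteq E_C$ satisfy*

$$\sum_{e\in A\setminus B}\big(\sigma(B\cup\{e\})-\sigma(B)\big)\ge p\,\big(\sigma(A\cup B)-\sigma(B)\big).$$

*Proof.* Fix $t\in V$ and the states of all edges other than the root edges. Let $R=\{v\in V:v\to_Bt\}$. Under $B$, the node $t$ is inactive exactly when no seed in $R$ participates. This has probability $\pi=\prod_{u\in R}(1-\mathbf p_u)$.

If no live link of $A\setminus B$ enters $R$ from outside, inserting $A$ gains nothing at $t$. Otherwise it gains at most $\pi$. In that case, let $e=\langle u,v\rangle$ be such a link. Since $u\notin R$, its participation is independent of the seeds in $R$. Inserting $e$ alone therefore gains at least $\mathbf p_u\pi\ge p\pi$. All other gains are nonnegative. Taking expectations and summing over $t$ proves the lemma. ∎

The greedy analysis of Das and Kempe [11] now applies.

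**Theorem 6.2.** *Suppose that $\mathbf p_u\ge p>0$ for all $u\in S$, and let $1\le b\le|E_C|$. Insert $b$ links one at a time, each maximizing the estimated influence. In time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$, this returns a set $B$ such that, with probability at least $1-\delta$,*

$$\sigma(B)-\sigma(\emptyset)\ge\big(1-e^{-pb/k}\big)\big(\mathrm{OPT}_k-\sigma(\emptyset)\big)-\varepsilon\mu.$$

*In particular, $\sigma(B)\ge(1-e^{-pb/k}-\varepsilon)\mathrm{OPT}_k$.*

*Proof.* By (1) and the sampler of Lemma 5.1, all influences needed can be estimated within $\pm\varepsilon\mu/(2b)$ in the stated time. Let $B_j$ be the set after $j$ steps, and put $\Delta_j=\mathrm{OPT}_k-\sigma(B_j)$. By Lemma 6.1 and monotonicity, some remaining link gains at least $p\Delta_j/k$. Thus

$$\Delta_{j+1}\le(1-p/k)\Delta_j+\varepsilon\mu/b.$$

Iterating gives $\Delta_b\le e^{-pb/k}\Delta_0+\varepsilon\mu$, which is the first claim. The second follows from $\mu\le\mathrm{OPT}_k$. ∎

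Influence can be estimated by sampling, so a better ratio would decide the gap problem of Theorem 3.2.

**Corollary 6.3.** *Fix a rational $p\in(0,1]$ and $\beta\ge1$, and consider instances with all seed probabilities at least $p$ and with budget $b=\lceil\beta k\rceil$. For every constant $\varepsilon>0$, ratio $1-e^{-\beta p}-\varepsilon$ is achievable in randomized polynomial time. Ratio $1-e^{-\beta p}+\varepsilon$ is not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* The first claim is Theorem 6.2. For the second, apply Theorem 3.2 with a sufficiently small error and a constant $\beta'>\beta$ sufficiently close to $\beta$. We have $\lceil\beta k\rceil\le\beta'k$ unless $k$ is bounded, and bounded $k$ can be handled by enumeration. ∎

## 7 ADDITIONAL RELATED WORK

**Topology optimization.** Chaoji et al. [5] insert links under a proxy for the IC model, and Khalil et al. [17] work in the linear threshold model. Sheldon et al. [24] design networks for cascades by integer programming over sampled realizations. Ke et al. [15] give hardness results and practical methods for improving the reliability between two nodes. Castiglioni et al. [4] rule out constant ratios for general edge addition at the original budget.

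The closest work in technique is by Bhaskara et al. [2]. They add edges to an undirected graph to raise the smallest connection probability, using product inequalities for concatenated paths and an augmented budget. Their edges may join any pair of nodes, and their guarantees lose factors that depend on $k$ or on the optimum value. Theorem 5.2 allows directed graphs and arbitrary candidate sets, and loses only a factor $1+\varepsilon$ in total influence.

**Recursion and weak submodularity.** Greedy selection is combined with recursion on intermediate nodes in algorithms for directed Steiner trees [6] and orienteering [7]. Replacing a large disjunction by a small one while tracking the error recalls Razborov's approximation method [21]. The additional step here is the composition of relative errors in Lemmas 4.3 and 4.4.

Harshaw et al. [14] show that the greedy ratio for weakly submodular functions is optimal in the value-oracle model. Theorem 3.2 proves NP-hardness for explicit link insertion instances. It adapts Feige's coverage construction [12] by adding links that activate non-participating seeds.

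## 8 CONCLUSION

Link insertion under the IC model admits a randomized polynomial-time $(1-\varepsilon)$-approximation of total influence with a budget that is quasi-polynomial in $k$ for fixed $\varepsilon$. This holds for all networks, candidate sets and seed probabilities. When the seed probabilities are at least a constant $p>0$, greedy insertion attains the optimal trade-off $1-e^{-\beta p}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our bounds for general instances do not match: the conditional lower bound is almost quadratic, and whether polynomially many links in $k$ suffice remains open.

## A MISSING PROOFS

### Proof of Theorem 3.2

A *Label Cover* instance consists of a bipartite graph that is regular on each of its sides $U,W$, alphabets $\Sigma,\Gamma$, and a map $\varphi_{uw}:\Sigma\to\Gamma$ for every edge $uw$. A labeling $\chi$ satisfies $uw$ if $\varphi_{uw}(\chi(u))=\chi(w)$. The *value* is the largest fraction of edges that a labeling satisfies. For every $\tau>0$, there are constant-size alphabets for which distinguishing value $1$ from value at most $\tau$ is NP-hard [1, 12, 20].

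**Parameters.** Put $\xi=\varepsilon/6$. Choose integers $r,K,C\ge2$ such that

$$(1-p/r)^{r\beta(1+1/K)}\ge e^{-\beta p}-\xi,\qquad e^{-C}\le\xi,\qquad(1-p)^C\le\xi.$$

Set $\Lambda=\beta(K+1)$, $\ell=r\Lambda/\xi$ and $\ell'=rC\ell\Lambda/\xi$. Choose $\tau$ so small that $r^2\ell^2\tau\le\xi$ and $rC\ell^2\ell'\tau\le\xi$.

Given a Label Cover instance with this soundness, replace each vertex of $U$ by $KC|W|$ copies and each vertex of $W$ by $C|U|$ copies. Join all copies of adjacent vertices, using the original map. This preserves the value: a labeling extends to the copies, and conversely choosing a random copy of each vertex preserves the satisfied fraction in expectation. We may thus assume that $|U|=K|W|$ and that the degree $d$ on $U$ is at least $C$.

**Construction.** Every seed below has probability $p$, and every candidate link is sure.

- Create seeds $z,z_1,\dots,z_C$, with a sure edge from each $z_j$ to $z$.
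- For $w\in W$ and $\gamma\in\Gamma$, create a node $g_{w,\gamma}$ and a candidate link $\langle z,g_{w,\gamma}\rangle$.
- For $u\in U$ and $\alpha\in\Sigma$, create a seed $x_{u,\alpha}$, a node $y_{u,\alpha}$ and a candidate link $\langle x_{u,\alpha},y_{u,\alpha}\rangle$.
- For every Label Cover edge $uw$ and $\alpha\in\Sigma$, add an edge $\langle g_{w,\varphi_{uw}(\alpha)},x_{u,\alpha}\rangle$ of probability $C/d$.
- Create an *audience node* for each tuple $(w,u_1,\dots,u_r,h)$, where the $u_j$ are neighbors of $w$, not necessarily distinct, and $h:\Gamma\to\{1,\dots,r\}$. Give it a sure edge from $y_{u_j,\alpha}$ whenever $h(\varphi_{u_jw}(\alpha))=j$.

Replicate all audience nodes equally often, so that their number $Z$ is at least $1/\xi$ times the number of other nodes. Set $k=|U|+|W|$. The instance has polynomial size.

**Value 1.** Let $\chi$ satisfy every edge. Insert the links into all $g_{w,\chi(w)}$ and all $y_{u,\chi(u)}$. The node $z$ is active with probability at least $1-\xi$. When it is, each $x_{u,\chi(u)}$ has $d$ active in-neighbors, and so is active with probability at least $1-(1-C/d)^d\ge1-\xi$.

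The audience node $(w,u_1,\dots,u_r,h)$ has a sure edge from $y_{u_j,\chi(u_j)}$ for $j=h(\chi(w))$. Hence $\mathrm{OPT}_k\ge(1-2\xi)Z$.

**Value at most $\tau$.** Let $|B|\le\beta k$. Let $L_u$ list the labels $\alpha$ whose link into $y_{u,\alpha}$ is in $B$. Let $L_w$ list the labels $\gamma$ whose link into $g_{w,\gamma}$ is in $B$. The average list size is at most $\beta(1+1/K)\le\Lambda$ on $U$, and at most $\Lambda$ on $W$. Put $\bar L_u=L_u$ if $|L_u|\le\ell$, and $\bar L_u=\emptyset$ otherwise.

Choose a uniformly random audience node. Then $w$ and $h$ are uniform, and the $u_j$ are independent uniform neighbors of $w$. By regularity, each $u_j$ is uniform on $U$. Consider four events.

*Event $\mathcal E_1$: some $|L_{u_j}|$ exceeds $\ell$.* Markov's inequality gives $\Pr[\mathcal E_1]\le r\Lambda/\ell=\xi$.

*Event $\mathcal E_2$: the sets $\varphi_{u_iw}(\bar L_{u_i})$ and $\varphi_{u_jw}(\bar L_{u_j})$ intersect for some $i\ne j$.* Label each $u$ uniformly from $\bar L_u$. Independently, let each $w$ pick a uniform neighbor $u'$ and take the image under $\varphi_{u'w}$ of a uniform element of $\bar L_{u'}$. Use arbitrary labels for empty lists.

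If a fixed pair $i\ne j$ gives an intersection with probability $q$, this labeling satisfies an expected fraction at least $q/\ell^2$ of the edges. Hence $q\le\ell^2\tau$, and $\Pr[\mathcal E_2]\le r^2\ell^2\tau\le\xi$.

*Event $\mathcal E_3$: some $x_{u_j,\alpha}$ with $\alpha\in\bar L_{u_j}$ has a live edge from a node $g_{w',\gamma}$ with $\gamma\in L_{w'}$.* For a uniform Label Cover edge $uw'$,

$$\Pr\big[\varphi_{uw'}(\bar L_u)\cap L_{w'}\ne\emptyset\big]\le\Lambda/\ell'+\ell\ell'\tau.$$

The first term bounds the probability that $|L_{w'}|>\ell'$. The second follows by labeling the vertices independently and uniformly from $\bar L_u$ and $L_{w'}$.

Each $x_{u,\alpha}$ has one incoming edge of probability $C/d$ for each of the $d$ neighbors of $u$. A union bound over $j$, the at most $\ell$ labels, and these edges gives

$$\Pr[\mathcal E_3]\le rC\ell\,(\Lambda/\ell'+\ell\ell'\tau)\le2\xi.$$

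*Event $\mathcal E_4$: some seed $x_{u_j,\alpha}$ with $\alpha\in\bar L_{u_j}$ and $h(\varphi_{u_jw}(\alpha))=j$ participates.* Fix $w,u_1,\dots,u_r$ outside $\mathcal E_2$. The $u_j$ with nonempty lists $\bar L_{u_j}$ are then distinct. Each $\gamma\in\Gamma$ is the image of some number $m_\gamma$ of pairs $(j,\alpha)$ with $\alpha\in\bar L_{u_j}$, and these pairs share the same $j$.

The values of $h$ and the participation of the seeds are independent. By convexity of $x\mapsto x^{m_\gamma}$, the conditional probability that $\mathcal E_4$ fails is

$$\prod_{\gamma:\,m_\gamma>0}\Big(1-\frac1r+\frac{(1-p)^{m_\gamma}}r\Big)\ge(1-p/r)^{\sum_j|\bar L_{u_j}|}.$$

Averaging and applying Jensen's inequality, we get

$$\Pr[\mathcal E_4\setminus\mathcal E_2]\le1-\mathbb E\Big[(1-p/r)^{\sum_j|\bar L_{u_j}|}\Big]\le1-(1-p/r)^{r\beta(1+1/K)}\le1-e^{-\beta p}+\xi.$$

The audience node can be active only if $\mathcal E_1$, $\mathcal E_3$ or $\mathcal E_4$ occurs. Its activation probability is therefore at most $1-e^{-\beta p}+5\xi$. There are at most $\xi Z$ other nodes, so $\sigma(B)\le(1-e^{-\beta p}+\varepsilon)Z$. ∎

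### Proof of Theorem 3.3

In *Smallest $m$-Edge Subgraph*, one seeks the fewest vertices of a graph $H$ that span at least $m$ edges. Under SPCH, no algorithm with running time $g(m)\,\mathrm{poly}(|H|)$ has ratio $o(\sqrt m)$, for any function $g$ [19, Corollary 11]. We obtain such an algorithm from the one excluded by the theorem.

Let $H$ have $\nu$ vertices, and let $\kappa$ be the optimum. Since $\sqrt m\le\kappa\le2m$, we can try every value of $\kappa$ and keep the best result. We collect edges in rounds and delete them from $H$. When $m'$ edges are still needed, the optimal vertices span at least $m'$ remaining edges.

In each round, put $\theta=\nu^{-2}$ and $Z=3\nu^3$, and build the following instance with $k=2\kappa$.

- Create a seed $z$ of probability $1$, and a node $t$ with sure edges to $Z-1$ further nodes.
- For each vertex $v$ of $H$, create a node $x_v$, a seed $y_v$ of probability $\theta/\nu$, and sure candidate links $\langle z,x_v\rangle$ and $\langle y_v,t\rangle$.
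- For each remaining edge $uv$, add edges $\langle x_u,y_v\rangle$ and $\langle x_v,y_u\rangle$ of probability $\theta$.

Inserting both links of every optimal vertex gives

$$\mathrm{OPT}_k\ge Z\big(1-(1-\theta)^{2m'}\big)\ge Z\theta m',$$

because $2m'\theta\le1$. Conversely, let $Y$ be the set of vertices with a link in $B$, and let $e(Y)$ count the remaining edges that $Y$ spans. A union bound shows that $t$ is active with probability at most $\theta(2e(Y)+1)$. Apart from $t$ and its followers there are $2\nu+1\le Z\theta$ nodes. Hence

$$\sigma(B)\le Z\theta\,(2e(Y)+2).$$

A $c$-approximation with $O(k^{2-\gamma})$ links thus gives $|Y|=O(\kappa^{2-\gamma})$ and $e(Y)+1\ge cm'/2$. Collect the edges spanned by $Y$, and one more edge if still needed. The outstanding demand shrinks by a factor of at least $1/(1-c/2)$, so $O(\log m)$ rounds suffice. The resulting ratio is $O(\kappa^{1-\gamma}\log m)$.

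Taking the endpoints of any $m$ edges has ratio at most $2m/\kappa$. The better of the two ratios is at most their geometric mean, which is

$$O\Big(\sqrt{m\,\kappa^{-\gamma}\log m}\Big)=o(\sqrt m),$$

since $\kappa\ge\sqrt m$. This contradicts SPCH. ∎
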